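# Sharp Convergence Rates of Wasserstein GANs with Gradient Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein GANs are usually trained with a gradient penalty, but it has been unknown when the resulting estimator is consistent. We determine its Wasserstein error from $n$ samples, for unrestricted discriminators and in the worst case over generator classes that contain the target. Suppose the data lie on a curved $k$-dimensional manifold in general position, and the penalty weight is $\lambda\ge1$. For $k\ge5$, the error is of exact order $n^{-1/k}+\lambda^{-1/(k-3)}$. Hence no fixed weight gives consistency, and the minimax rate is attained if and only if $\lambda\gtrsim n^{1-3/k}$. Dimension four is critical: with a fixed weight, the error is of order $1/\log n$ for $k=4$ and is at most $n^{-1/\max\{k,2\}}$, up to logarithms, for $k\le3$. In contrast, a fixed weight is consistent for every compactly supported density. We also show that a change in how the penalty points are sampled restores the guarantees of the exact Wasserstein GAN.

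**Keywords:** Wasserstein GAN, gradient penalty, consistency, convergence rate, intrinsic dimension

## 1. Introduction

Wasserstein GANs (Arjovsky et al., 2017) fit a generative model by minimizing its Wasserstein distance to the data,
$$
W_1(\alpha,\beta)=\sup_{\operatorname{Lip}f\le1}\ \alpha(f)-\beta(f),\qquad \alpha(f):=\int f\,d\alpha .
$$
The Lipschitz constraint on the discriminator $f$ is hard to impose. The standard substitute is the gradient penalty of Gulrajani et al. (2017), known as WGAN-GP. Let $\sigma_{\alpha,\beta}$ be the law of $(1-T)X+TY$, where $X\sim\alpha$, $Y\sim\beta$ and $T\sim\mathrm{Unif}[0,1]$ are independent. The penalized loss is
$$
D_\lambda(\alpha,\beta):=\sup_{f\in C^1(\mathbb R^d)}\Big\{\alpha(f)-\beta(f)-\lambda\int(|\nabla f|-1)^2\,d\sigma_{\alpha,\beta}\Big\}.\tag{1}
$$
Given the empirical distribution $\mu_n$ of i.i.d. samples $X_1,\dots,X_n\sim\mu$ and a class $\mathcal G$ of generated distributions, WGAN-GP seeks
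$$
\widehat\nu\in\operatorname*{argmin}_{\nu\in\mathcal G}D_\lambda(\mu_n,\nu).\tag{2}
$$
In practice $\lambda$ is a constant, typically 10.

If $D_\lambda$ is replaced by $W_1$, then every class containing $\mu$ satisfies $W_1(\mu,\widehat\nu)\le2W_1(\mu,\mu_n)$. The exact Wasserstein GAN is therefore consistent whenever the model is correct, and it adapts to the intrinsic dimension of the data. Does the penalized estimator keep this guarantee, and how large must $\lambda$ be?

Existing theory does not answer this question. Statistical analyses of Wasserstein GANs use constrained discriminators. Milne and Nachman (2022) identify the one-sided version of (1) with a congested transport cost, but require both distributions to have densities, which excludes $\mu_n$. The general results of Liu et al. (2017) give weak convergence from convergence in an adversarial loss. Consistency needs the converse implication along the sequence $\mu_n$.

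### 1.1 Contributions

We answer the question for distributions on curved manifolds and for distributions with densities. The table gives the expected $W_1$ error, in the worst case over classes containing the target.

| Target | Error | Consistent for fixed $\lambda$? |
|---|---|---|
| Manifold, $k\le3$ | $\lesssim n^{-1/(k\vee2)}\log^3n$ | yes |
| Curved manifold, $k=4$ | $\asymp1/(\lambda\log n)$ for $\lambda\le n^{1/16}$ | yes |
| Curved manifold, $k\ge5$ | $\asymp n^{-1/k}+\lambda^{-1/(k-3)}$ | no |
| Bounded density, $d\ge3$ | $\asymp n^{-1/d}$ | yes |

The manifold lower bounds hold for each individual target in general position. When $k\ge5$, inconsistency already occurs for a fixed class of two distributions. It also follows that $D_\lambda$ does not metrize weak convergence when the ambient dimension is large enough.

The proofs rest on the geometry of $\sigma_{\mu_n,\mu}$, which is carried by $n$ cones with apexes at the samples. For a target with a density, these cones overlap, and flows along them cancel. Over a curved manifold they are essentially disjoint, so a discriminator can treat each sample separately. We compute the cost of doing so.

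### 1.2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $B=B(0,1)$ and $a\vee b=\max\{a,b\}$. The set of probability measures on $S$ is $\mathcal P(S)$. Targets belong to $\mathcal P(B)$, and generated distributions belong to $\mathcal P(2B)$.

Throughout, $n\ge2$ and $\lambda\ge1$. The constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ may depend on $d$ and $\mu$. They never depend on $n$, $\lambda$, the sample or the discriminator. For a discriminator $f$, we set
$$
u:=(|\nabla f|-1)_+,\qquad\text{so that}\qquad|\nabla f|\le1+u .
$$

**Definition 1 (Risk).** The risk $R_{n,\lambda}(\mu)$ is the supremum of $\mathbb EW_1(\mu,\widehat\nu)$ over all weakly compact classes $\mathcal G\subseteq\mathcal P(2B)$ containing $\mu$ and all measurable solutions $\widehat\nu$ of (2).

The minimum in (2) is attained, since $D_\lambda$ is a supremum of weakly continuous functions.

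### 1.3 Outline

Section 2 states the main theorem and derives it from five lemmas. Section 3 treats a fixed generator class, targets with densities, and a modified penalty. Section 4 discusses earlier work, and Section 5 proves the lemmas.

## 2. Error Analysis of WGAN-GP

Our upper bounds need only the usual manifold hypothesis.

**Assumption 2.** The target $\mu$ is supported on a compact smooth submanifold $M\subseteq B$ of dimension $k\ge1$ without boundary. Its density with respect to the volume measure is bounded above and away from zero.

Under this assumption, $\mu(B(x,r))\asymp r^k$ for $x\in M$ and $0<r\le2$, and every ball of radius $r$ has mass $\lesssim r^k$. For the lower bounds, we require $M$ to be curved and in general position.

**Assumption 3.** Any four distinct points of $M$ are affinely independent. Moreover, $\operatorname{dist}(x,y+T_yM)\ge c|x-y|^2$ for all $x,y\in M$, where $T_yM$ is the tangent space at $y$.

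### 2.1 Convergence Rates of WGAN-GP Estimators

**Theorem 4.** *Under Assumption 2,*
$$
R_{n,\lambda}(\mu)\lesssim
\begin{cases}
n^{-1/(k\vee2)}\log^3n,&k\le3,\\
1/(\lambda\log n),&k=4\text{ and }\lambda\le n^{1/16},\\
n^{-1/k}+\lambda^{-1/(k-3)},&k\ge5.
\end{cases}
$$
*If Assumption 3 also holds, then the reverse inequality holds in the last two cases. Under both assumptions and for $k\ge5$, we further have, almost surely,*
$$
D_\lambda(\mu_n,\mu)\ge c\lambda^{-1/(k-3)}\qquad\text{for all }n.\tag{3}
$$

Three remarks explain the scope of the theorem.

**Remark 5.** Given enough ambient dimensions, an arbitrarily small perturbation of any compact manifold $M_0\subseteq\mathbb R^m$ satisfies Assumption 3. Take $M=\Phi(M_0)$, where $\Phi(x)=(x,\epsilon x^{\otimes2},\epsilon x^{\otimes3})$. The affine functions of $\Phi(x)$ are the polynomials of degree at most three. They interpolate arbitrary values at four points, which gives affine independence.

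The polynomial $x\mapsto|x-y|^2$ corresponds to an affine function that vanishes on $\Phi(y)+T_{\Phi(y)}M$ and has slope bounded uniformly in $y\in M_0$. Since $\Phi$ is Lipschitz on $M_0$, this gives the curvature condition.

**Remark 6.** For $k\ge3$, the rate $n^{-1/k}$ is minimax optimal when no smoothness of the density is assumed; see Divol (2022). For $k\ge5$ and under both assumptions, WGAN-GP attains it exactly when $\lambda\gtrsim n^{1-3/k}$. A lower bound cannot hold for every generator class: if $\mathcal G$ contains $\mu_n$, then (2) simply returns $\mu_n$.

**Remark 7.** The value of (1) is unchanged if $f$ ranges over ReLU networks of arbitrary size that are differentiable $\sigma_{\alpha,\beta}$-almost everywhere (Section 5.1). The theorem thus describes over-parameterized discriminators. Its upper bounds also hold for any smaller discriminator class whose loss is at least $W_1-\epsilon$, with $\epsilon$ added to the error. An optimization error is added in the same way.

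### 2.2 Error Decomposition

We first show that the two-sided penalty in (1) has the same optimal value as the one-sided penalty studied by Petzka et al. (2018). All our results therefore apply to both.

**Lemma 8.** *For compactly supported $\alpha,\beta$ and $\sigma=\sigma_{\alpha,\beta}$,*
$$
D_\lambda(\alpha,\beta)=\sup_{f\in C^1}\big\{\alpha(f)-\beta(f)-\lambda\|u\|_{L^2(\sigma)}^2\big\}.
$$
*The two suprema also agree for any other compactly supported penalty distribution $\sigma$.*

In particular, $D_\lambda\ge W_1$ and $D_\lambda(\alpha,\alpha)=0$. Since $\sigma_{\alpha,\beta}$ is affine in $\beta$, the loss is convex in $\beta$. Completing the square gives the rule
$$
\alpha(f)-\beta(f)\le a+b\|u\|_{L^2(\sigma)}\ \text{ for all }f
\quad\Longrightarrow\quad D_\lambda(\alpha,\beta)\le a+\frac{b^2}{4\lambda}.\tag{4}
$$

The next lemma reduces the risk, from both sides, to the loss of the true distribution. For the upper bound we apply the triangle inequality in the evaluation metric before passing to the training loss, as in the error decomposition of Huang et al. (2022).

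**Lemma 9.** *Every $\mu\in\mathcal P(B)$ satisfies $R_{n,\lambda}(\mu)\le2\,\mathbb ED_\lambda(\mu_n,\mu)$. Conversely, if $\epsilon>0$ and $\mathbb P(D_\lambda(\mu_n,\mu)\ge6\epsilon)\ge1/2$, then $R_{n,\lambda}(\mu)\ge\epsilon/2$.*

#### 2.2.1 Bounding the Loss from Above

Under Assumption 2, the dyadic cubes of Christ (1990, Theorem 11) give nested partitions $\mathcal Q_0=\{M\},\mathcal Q_1,\dots$ of $M$, up to null sets. Each cell of $\mathcal Q_j$ has diameter at most $\ell_j:=C_02^{-j}$ and mass $\asymp2^{-jk}$. For $x\in M$, define
$$
A_j(x):=\ell_j^{-k}\int_{B(x,\ell_j)}|f(x)-f(y)|\,d\mu(y),\qquad U(x):=\|u\|_{L^2(\sigma_{\delta_x,\mu})}.
$$
The following inequality controls the oscillation of $f$ near $x$ using only the penalty on the cone with apex $x$.

**Lemma 10.** *Suppose Assumption 2 holds. Put $e_j=2^{j(k-4)/2}$ if $k\ge4$, and $e_j=\sqrt{(j+1)2^{-j}}$ if $k\le3$. Then*
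$$
A_j(x)\lesssim2^{-j}+e_jU(x).
$$
*If $k=4$, then for every $m\ge1$ we also have*
$$
\sum_{j=m+1}^{2m}A_j(x)\lesssim2^{-m}+\sqrt m\,U(x).\tag{5}
$$

Integrating along straight chords would give the larger factor $2^{j(k-2)/2}$. We gain by using bent paths, which leave $x$ along long chords and then descend to $M$ in the normal direction.

To combine these local bounds, let $\Delta_j:=\sum_{Q\in\mathcal Q_j}|\mu_n(Q)-\mu(Q)|$. The Cauchy–Schwarz inequality gives
$$
\Delta_j\le2,\qquad\mathbb E\Delta_j\le\sum_{Q\in\mathcal Q_j}\sqrt{\mu(Q)/n}\lesssim2^{jk/2}n^{-1/2}.\tag{6}
$$

**Lemma 11.** *Under Assumption 2, there are almost surely functions $w_j\ge0$, independent of $f$, such that $\mu_n(w_j)+\mu_n(w_j^2)\lesssim\Delta_{j+1}$ and, for every $J\ge0$,*
$$
\mu_n(f)-\mu(f)\lesssim\mu_n(A_J)+\sum_{j<J}\mu_n(w_jA_j).
$$

#### 2.2.2 Bounding the Loss from Below

We construct a discriminator that equals $a$ at every sample and vanishes on almost all of $M$. For $k\ge5$, its penalty can be bounded independently of the number of samples.

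**Lemma 12.** *Suppose Assumptions 2 and 3 hold, and the samples have pairwise distances at least $\tau\in(0,1]$. If $0<a\le1$ and $0<4\rho\le\min\{a,\tau\}$, then*
$$
D_\lambda(\mu_n,\mu)\ge a(1-Cn\rho^k)-C\lambda a^2\Big(\rho^{k-4}+\int_\rho^{12a}r^{k-5}\,dr+n\rho^{k-2}\tau^{-k}\Big).
$$

### 2.3 Proof of Theorem 4

*Upper bounds.* By Lemma 9, it suffices to bound the expectation of $D:=D_\lambda(\mu_n,\mu)$. Put
$$
\overline U:=\mu_n(U^2)^{1/2}=\|u\|_{L^2(\sigma_{\mu_n,\mu})},\qquad V_J:=2^{-J}+\sum_{j<J}2^{-j}\Delta_{j+1}.
$$
Lemmas 10 and 11 and the Cauchy–Schwarz inequality give
$$
\mu_n(f)-\mu(f)\lesssim V_J+\Big(e_J+\sum_{j<J}e_j\Delta_{j+1}^{1/2}\Big)\overline U.\tag{7}
$$

If $k\ge5$, the coefficient of $\overline U$ is $\lesssim e_J$. Writing $r=2^{-J}$, we obtain from (4) and (6)
$$
\mathbb ED\lesssim r+n^{-1/2}r^{1-k/2}+\lambda^{-1}r^{4-k}.
$$
For $r\asymp n^{-1/k}\vee\lambda^{-1/(k-3)}$, all three terms are $\lesssim r$.

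If $k\le3$, the square of the coefficient in (7) is $\lesssim(J+1)^2V_J$, by Cauchy–Schwarz. Hence $D\lesssim(J+1)^2V_J$. Choose $2^J\asymp n^{1/(k\vee2)}$. Then (6) gives $\mathbb EV_J\lesssim n^{-1/(k\vee2)}\log n$, as required.

If $k=4$, average Lemma 11 over $J=m+1,\dots,2m$ and use (5). With $S:=\sum_{j=1}^{2m}\Delta_j^{1/2}$, this yields
$$
\mu_n(f)-\mu(f)\lesssim2^{-m}/m+S+(m^{-1/2}+S)\overline U .
$$
Take $m=\lceil(\log_2n)/16\rceil$. By (6), $\mathbb ES^2\lesssim m2^{4m}n^{-1/2}\lesssim n^{-1/4}\log n$. Therefore (4) gives
$$
\mathbb ED\lesssim\frac{n^{-1/16}+\lambda^{-1}}{\log n}.
$$

*Lower bounds.* Any $n$ balls of radius $cn^{-1/k}$ have total mass at most $1/2$ when $c$ is small. Consequently,
$$
D\ge W_1(\mu_n,\mu)\gtrsim n^{-1/k}.\tag{8}
$$

Let $k\ge5$. The samples are almost surely distinct. Sending $\rho\to0$ in Lemma 12 gives $D\ge a-C\lambda a^{k-2}$. The choice $a=c\lambda^{-1/(k-3)}$, with $c$ small, proves (3). Together with (8) and Lemma 9, this proves the lower bound on the risk.

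Let $k=4$. The probability that two samples are closer than $\tau$ is at most $Cn^2\tau^4$. This is at most $1/2$ for $\tau=c_1n^{-1/2}$ with $c_1$ small. On the complementary event, Lemma 12 with $\rho=c_2n^{-2}$ and $c_2$ small gives
$$
D\ge a/2-C\lambda a^2\log n\qquad\text{whenever }4\rho\le a\le1 .
$$
Take $a=c_3/(\lambda\log n)$ with $c_3$ small. If $a\ge4\rho$, then $D\ge a/4$. If $a<4\rho$, then (8) gives $D\gtrsim a$. Lemma 9 completes the proof. ∎

## 3. Extensions of the Main Theorem

We now show that inconsistency occurs for a fixed class of two distributions, that it does not occur for targets with densities, and that a different penalty distribution removes it.

### 3.1 Learning with a Fixed Generator Class

**Theorem 13.** *Suppose Assumptions 2 and 3 hold with $k\ge5$. For each $\lambda\ge1$, there is $\nu\in\mathcal P(2B)$ with a bounded density and $W_1(\mu,\nu)\gtrsim\lambda^{-1/(k-3)}$ such that, almost surely, WGAN-GP over $\{\mu,\nu\}$ selects $\nu$ for all sufficiently large $n$.*

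**Proof.** Let $\kappa$ be uniform on $2B$, let $0<\epsilon\le1/2$, and put $t=\epsilon^2$. Write $S\alpha$ for the law of $(1-t)X+tY$, where $X\sim\alpha$ and $Y\sim\kappa$ are independent. Set
$$
\nu:=(1-\epsilon)S\mu+\epsilon\kappa .
$$
This distribution has a bounded density. Testing with $(|z|-1)_+$ gives $W_1(\mu,\nu)\gtrsim\epsilon$.

Let $U_\kappa:=\|u\|_{L^2(\sigma_{\mu_n,\kappa})}$. Integration along chords, which have length at most 3, gives
$$
|\mu_n(f)-\kappa(f)|\le3(1+U_\kappa),\qquad|\mu_n(f)-S\mu_n(f)|\le3(t+\sqrt t\,U_\kappa).
$$

The signed measure $S\mu_n-S\mu$ has a density $h_n$ with integral zero and support in $\frac32B$. The strong law of large numbers in $L^2$ gives $\|h_n\|_2\to0$ almost surely. For $x\in B$ and $s\in[5/6,1]$, the point $(1-s)x+sY$ is uniform on a ball that contains $\frac32B$. Hence $\sigma_{\mu_n,\kappa}$ has density at least $c$ on $\frac32B$. The Poincaré inequality on this ball yields
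$$
|S\mu_n(f)-S\mu(f)|\lesssim\|h_n\|_2(1+U_\kappa).
$$

Once $\|h_n\|_2\le\epsilon$, the three bounds combine to give $\mu_n(f)-\nu(f)\lesssim\epsilon(1+U_\kappa)$. Since $\sigma_{\mu_n,\nu}\ge\epsilon\sigma_{\mu_n,\kappa}$, rule (4) gives $D_\lambda(\mu_n,\nu)\le C\epsilon$, with $C$ independent of $\epsilon$. Take $\epsilon$ to be a sufficiently small multiple of $\lambda^{-1/(k-3)}$ and compare with (3). ∎

### 3.2 Learning Distributions with Densities

**Theorem 14.** *If $\mu\in\mathcal P(B)$ has a Lebesgue density $p$, then $R_{n,\lambda}(\mu)\to0$ uniformly in $\lambda\ge1$. If $p$ is bounded and $d\ge3$, then $R_{n,\lambda}(\mu)\asymp n^{-1/d}$.*

**Proof.** For $x\in B$, define the vector field
$$
v_x(z):=(x-z)\int_0^1p\Big(x+\frac{z-x}{t}\Big)t^{-d-1}\,dt .
$$
Let $Y\sim\mu$. A change of variables shows that, for every bounded measurable vector field $\phi$,
$$
\int\phi\cdot v_x\,dz=\mathbb E\big[(x-Y)\cdot\phi((1-T)x+TY)\big].
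$$
It follows that $f(x)-\mu(f)=\int\nabla f\cdot v_x\,dz$ and that $|v_x|\,dz\le2\,d\sigma_{\delta_x,\mu}$. Moreover, for an independent $X\sim\mu$, the symmetry $(X,Y,T)\mapsto(Y,X,1-T)$ shows that $\mathbb Ev_X(z)=0$ for almost every $z$.

Put $\bar v=n^{-1}\sum_iv_{X_i}$ and $m_n=\int_B|\bar v|\,dz$. Then
$$
\mu_n(f)-\mu(f)\le m_n+\int u|\bar v|\,dz\le m_n+\sqrt{2m_n}\,\|u\|_{L^2(\sigma_{\mu_n,\mu})}.
$$
By (4) and Lemma 9, $R_{n,\lambda}(\mu)\le3\,\mathbb Em_n$. The law of large numbers gives $\mathbb E|\bar v(z)|\to0$ for almost every $z$. These functions are dominated by the integrable function $\mathbb E|v_X(z)|$, so $\mathbb Em_n\to0$.

Now let $p$ be bounded and $d\ge3$. Only $t\ge|z-x|/2$ contributes to $v_x(z)$, so $|v_x(z)|\lesssim|z-x|^{1-d}$. Split $v_X(z)$ according to whether $|X-z|\le h$, and center both parts. Bounding the near part by its first moment and the far part by its variance gives
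$$
\mathbb E|\bar v(z)|\lesssim h+n^{-1/2}h^{1-d/2}.
$$
The choice $h=n^{-1/d}$ proves the upper bound. The lower bound follows from Lemma 9 and the argument for (8). ∎

The same proof applies to a density on a $k$-dimensional affine subspace, with $k$ in place of $d$. Low dimension alone therefore does not cause the failure in Theorem 4.

### 3.3 Learning with a Radial Penalty

Let $D'_\lambda$ be the loss (1) with the penalty evaluated at $X+T\xi$. Here $X\sim(\alpha+\beta)/2$, $T\sim\mathrm{Unif}[0,1]$, and $\xi$ is uniform on the sphere of radius 4, all independent.

**Theorem 15.** *For all $\alpha,\beta\in\mathcal P(2B)$ and $\lambda\ge1$,*
$$
W_1(\alpha,\beta)\le D'_\lambda(\alpha,\beta)\le C_dW_1(\alpha,\beta).
$$
*Consequently, for every target and every generator class, a minimizer $\widehat\nu$ of $D'_\lambda(\mu_n,\cdot)$ satisfies*
$$
W_1(\mu,\widehat\nu)\le(1+C_d)W_1(\mu,\mu_n)+C_d\inf_{\nu\in\mathcal G}W_1(\mu,\nu).
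$$

**Proof.** The lower bound follows from Lemma 8. The law $\sigma'_x$ of $x+T\xi$ has density proportional to $|z-x|^{1-d}$ on $B(x,4)$, and it gives mass $r/4$ to $B(x,r)$ for $r\le4$. Write $U'(x)=\|u\|_{L^2(\sigma'_x)}$.

For distinct $x,y\in2B$, let $r=|x-y|$, and let $\bar f$ be the mean of $f$ on the ball $E$ with diameter $[x,y]$. The potential estimate of Gilbarg and Trudinger (2001, Lemma 7.16), followed by Cauchy–Schwarz, gives
$$
|f(x)-\bar f|\le C\int_E|\nabla f(z)|\,|z-x|^{1-d}\,dz\le C'\big(r+\sqrt r\,U'(x)\big),
$$
where the constants depend only on $d$. The same estimate holds at $y$. Integrating against an optimal coupling of $\alpha$ and $\beta$ gives
$$
\alpha(f)-\beta(f)\le C''\Big(W_1(\alpha,\beta)+\sqrt{W_1(\alpha,\beta)}\,\|u\|_{L^2(\sigma')}\Big),
$$
where $\sigma'$ is the law of $X+T\xi$. Rule (4) proves the upper bound. The last assertion follows from the triangle inequality. ∎

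Under Assumption 2 with $k\ge3$, this estimator attains the rate $n^{-1/k}$ of the empirical distribution whenever $\mu\in\mathcal G$. It does so with $\lambda=1$ and without knowledge of $k$.

## 4. Discussion and Related Works

Convergence rates for Wasserstein and related GANs were obtained by Liang (2021), Biau et al. (2021), Schreuder et al. (2021), Huang et al. (2022) and Stéphanovitch et al. (2024), among others. Their Wasserstein-type losses are integral probability metrics over constrained function classes. Such analyses do not cover gradient penalties, as Huang et al. (2022) note. Theorem 4 shows that the difference affects consistency itself.

The closest work is Milne and Nachman (2022). For bounded densities, they represent the one-sided loss as a congested transport cost and prove that it is at least $W_1(1+cW_1/\lambda)$. Our estimates along straight chords are of the kind they use, and $v_x$ in Theorem 14 is a traffic flow in their sense. They also propose convexification as a route to the two-sided penalty. Lemma 8 carries this out by a standard oscillation argument. Mallasto et al. (2019) and Stanczuk et al. (2021) give empirical evidence that WGAN-GP does not compute $W_1$. A gap between the two losses does not by itself decide consistency, as Theorem 14 illustrates.

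Liu et al. (2017) order adversarial divergences by the convergence they induce. They include (1) among their examples, but do not determine whether it is equivalent to $W_1$. The loss $D_\lambda$ is symmetric, and $\mu_n\to\mu$ weakly almost surely. Hence (3) shows that $D_\lambda$ is strictly stronger than $W_1$ in their ordering when $d$ is large enough.

Several of our tools are classical. Lemma 11 adapts the multiscale analysis of empirical measures (Dudley, 1969; Weed and Bach, 2019). Tangential gradients and energies on low-dimensional structures are studied by Bouchitté et al. (1997). Spikes at data points are a known degeneracy of Laplacian regularization (Nadler et al., 2009). Calder and Slepčev (2020) remove them with singular weights, and Theorem 15 uses the same principle. The spikes in Lemma 12 require a different construction, because interpolation already puts a singular weight at each sample.

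Our results concern global solutions of the training problem, and the lower bounds allow the discriminator to grow with $n$. They do not show that a particular architecture or training algorithm fails. It remains open how large a discriminator must be before the failure appears. The exact rate for curved manifolds of small codimension, where the cones intersect, is also open.

## 5. Proofs of Technical Lemmas

Subsection 5.1 proves the two reductions. Subsections 5.2 and 5.3 bound the loss from above and from below.

### 5.1 Error Decomposition

**Proof of Lemma 8.** The two-sided penalty dominates the one-sided penalty, which gives one inequality. For the other, fix $f\in C^1$ and a unit vector $e$.

Where $|\nabla f(z)|<1$, the equation $|\nabla f(z)+be|=1$ has roots $b_-<0<b_+$. Let $q(z,\cdot)$ be a 1-periodic step function taking these two values, in the proportions that give mean zero. Set $q(z,\cdot)=0$ at all other points. Then $q$ is bounded and measurable, and
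$$
(|\nabla f(z)+q(z,\theta)e|-1)^2=u(z)^2\qquad\text{for all }z,\theta.
$$

Approximate $q$ in $L^2(\sigma\otimes d\theta)$ by a smooth periodic function $\tilde q$. By subtracting its mean in $\theta$, we may assume that this mean is zero. Then $P(z,\theta):=\int_0^\theta\tilde q(z,s)\,ds$ is smooth and periodic in $\theta$. Define
$$
f_{m,\theta}(z):=f(z)+m^{-1}P(z,m\,e\cdot z+\theta).
$$
Uniformly in $\theta$ and on compact sets, $f_{m,\theta}\to f$ and
$$
\nabla f_{m,\theta}(z)=\nabla f(z)+\tilde q(z,m\,e\cdot z+\theta)e+O(1/m).
$$
The two-sided penalty of $f_{m,\theta}$, averaged over $\theta\in[0,1]$, therefore tends to $\iint(|\nabla f+\tilde qe|-1)^2\,d\theta\,d\sigma$. This can be made arbitrarily close to $\int u^2d\sigma$. Some $\theta$ does at least as well as the average, which proves the lemma. ∎

We also justify the claim about ReLU networks in Remark 7. These networks represent exactly the continuous piecewise linear functions with finitely many pieces (Arora et al., 2018). Such a function is affine near each point of differentiability, so mollification shows that its objective is at most $D_\lambda$.

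Conversely, cut off $f\in C^1$ outside a large ball and interpolate it on a fine regular triangulation. The values and gradients converge uniformly as the mesh shrinks. By Fubini's theorem, almost every translate of the triangulation has cell boundaries of $\sigma$-measure zero.

**Proof of Lemma 9.** Since $W_1\le D_\lambda$ and $\mu\in\mathcal G$,
$$
W_1(\mu,\widehat\nu)\le W_1(\mu,\mu_n)+D_\lambda(\mu_n,\widehat\nu)\le2D_\lambda(\mu_n,\mu).
$$

For the converse, let $\alpha\in\mathcal P(B)$ and $\beta\in\mathcal P(2B)$. Integration along chords gives $\alpha(f)-\beta(f)\le3(1+\|u\|_{L^2(\sigma_{\alpha,\beta})})$. Hence $D_\lambda(\alpha,\beta)<6$ by (4), and the hypothesis forces $\epsilon<1$. Fix $x_0$ with $|x_0|=2$, and take the compact class
$$
\mathcal G=\{\mu\}\cup\{(1-\epsilon)\alpha+\epsilon\delta_{x_0}:\alpha\in\mathcal P(B)\}.
$$
Testing with $(|z|-1)_+$ shows that every member other than $\mu$ is at distance at least $\epsilon$ from $\mu$. By convexity,
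$$
D_\lambda\big(\mu_n,(1-\epsilon)\mu_n+\epsilon\delta_{x_0}\big)\le\epsilon D_\lambda(\mu_n,\delta_{x_0})<6\epsilon .
$$
Thus, with probability at least $1/2$, $\mu$ is not a minimizer and the error is at least $\epsilon$. ∎

### 5.2 Bounding the Loss from Above

**Proof of Lemma 10.** By compactness, there is $r_0\in(0,1]$ with the following property. For each $x\in M$, the set $M\cap B(x,r_0)$ is covered by a graph
$$
y(v)=x+v+\varphi(v)\in M,\qquad v\in T_xM,\quad|v|\le r_0,
$$
where $\varphi(v)\perp T_xM$, $\varphi(0)=0$, $D\varphi(0)=0$ and $\|D^2\varphi\|\le C$. In these coordinates, $\mu$ is comparable to Lebesgue measure. Put $z(v,t):=(1-t)x+ty(v)$. Then
$$
\int_0^1\int_{|v|\le r_0}u(z(v,t))^2\,dv\,dt\lesssim U(x)^2.\tag{9}
$$

Only boundedly many $j$ have $\ell_j>r_0$. For those, integration along straight chords gives $A_j(x)\lesssim1+U(x)$, which suffices for both assertions. We may therefore assume $\ell:=\ell_j\le r_0$. Put $t_j=\ell/r_0$.

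Each point of $M\cap B(x,\ell)$ equals $y(w)$ for some $|w|\le\ell$. Join $x$ to $y(w)$ by the path
$$
\gamma_w(t)=
\begin{cases}
z(w/t_j,t),&0\le t\le t_j,\\
z(w/t,t)=x+w+t\varphi(w/t),&t_j\le t\le1.
\end{cases}
$$
On the first part, the speed is bounded. On the second part, with $v=w/t$, the speed is $|\varphi(v)-D\varphi(v)v|\lesssim|v|^2$. The total length is thus $\lesssim t_j+\ell^2/t_j\lesssim\ell$, and
$$
|f(x)-f(y(w))|\lesssim\ell+\int_0^{t_j}u(\gamma_w(t))\,dt+\int_{t_j}^1|w/t|^2u(\gamma_w(t))\,dt .
$$

Integrate over $|w|\le\ell$ and divide by $\ell^k$. In the first integral, substitute $v=w/t_j$ and use (9). In the second, substitute $v=w/t$. This gives
$$
A_j(x)\lesssim\ell_j+\ell_j^{1/2}U(x)+\iint K_j(v,t)\,u(z(v,t))\,dv\,dt,\tag{10}
$$
where
$$
K_j(v,t):=|v|^2(t/\ell_j)^k\,\mathbf 1\{t_j\le t\le1,\ |v|\le\ell_j/t\}.
$$
Integration in $v$ yields
$$
\|K_j\|_2^2\lesssim\int_{t_j}^1(\ell_j/t)^{4-k}\,dt .
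$$
For $k\ge4$, this integral is at most $\ell_j^{4-k}$. For $k\le3$, it is at most $\ell_j\log(1/t_j)$, since $\ell_j/t\le1$. In both cases $\|K_j\|_2\lesssim e_j$. The first assertion now follows from (9), (10) and Cauchy–Schwarz.

If $k=4$ and $i\le j$, the same integration gives
$$
\langle K_i,K_j\rangle\lesssim(\ell_j/\ell_i)^4=2^{-4(j-i)}.
$$
A sum of at most $m$ distinct kernels therefore has $L^2$ norm $\lesssim\sqrt m$. Summing (10) before applying Cauchy–Schwarz proves (5). ∎

**Proof of Lemma 11.** Let $q_j$ equal $\mu_n(Q)/\mu(Q)$ on each $Q\in\mathcal Q_j$. Since $q_0=1$,
$$
\mu_n(f)-\mu(f)=\big[\mu_n(f)-\mu(q_Jf)\big]+\sum_{j<J}\mu\big((q_{j+1}-q_j)f\big).
$$
The bracket is the sample average of $f(X_i)$ minus the $\mu$-mean of $f$ on the cell of $X_i$ in $\mathcal Q_J$. It is therefore $\lesssim\mu_n(A_J)$.

Fix $P\in\mathcal Q_j$. If $\mu_n(P)=0$, then $q_{j+1}=q_j=0$ on $P$, and we set $w_j=0$ there. Otherwise, let $w_j$ take on $P$ the value
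$$
w_P:=\frac{\mu(P)}{\mu_n(P)}\sup_P|q_{j+1}-q_j| .
$$
Each child $Q\in\mathcal Q_{j+1}$ of $P$ has $\mu(Q)\asymp\mu(P)$, so $w_P\lesssim1$. Writing $q_{j+1}-q_j=(q_{j+1}-1)-(q_j-1)$, we also obtain
$$
w_P\,\mu_n(P)\lesssim\sum_{Q\in\mathcal Q_{j+1},\,Q\subseteq P}|\mu_n(Q)-\mu(Q)| .
$$
These two estimates give the stated bounds on $\mu_n(w_j)$ and $\mu_n(w_j^2)$.

Finally, $q_{j+1}-q_j$ has integral zero on $P$. For every $x\in P$, it follows that
$$
\int_P(q_{j+1}-q_j)f\,d\mu=\int_P(q_{j+1}-q_j)(f-f(x))\,d\mu\lesssim w_P\,\mu_n(P)A_j(x).
$$
Average over the samples $x$ in $P$, and then sum over $P$ and $j$. ∎

### 5.3 Bounding the Loss from Below

**Proof of Lemma 12.** Write $x_1,\dots,x_n$ for the samples and $\sigma_i=\sigma_{\delta_{x_i},\mu}$, so that $\sigma_{\mu_n,\mu}=n^{-1}\sum_i\sigma_i$. The proof has three steps.

**Step 1: Geometry of the cones.** Let
$$
z_i(y,t):=(1-t)x_i+ty,\qquad O:=(M\setminus\{x_1,\dots,x_n\})\times(0,1),
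$$
$$
\Sigma_i:=z_i(O),\qquad Z_i:=M\cup\bigcup_{j\ne i}z_j(M\times[0,1]).
$$
The set $Z_i$ is compact, and $\sigma_i(\Sigma_i)=1$.

By affine independence, an interior point of a chord of $M$ lies on no other chord and does not belong to $M$. Hence $z_i$ is injective on $O$, and $\Sigma_i\cap Z_i=\emptyset$. The map $z_i$ sends the complement of $O$ in the compact space $M\times[0,1]$ into $Z_i$. It follows that $z_i:O\to\Sigma_i$ is a homeomorphism. It is also an immersion, because $y-x_i\notin T_yM$. Thus $\Sigma_i$ is an embedded submanifold of the open set $\mathbb R^d\setminus Z_i$.

Let $\nabla_i$ denote the gradient along $\Sigma_i$, and put $s=|y-x_i|$. Decompose $y-x_i=v+be$, where $v\in T_yM$ and $e$ is a unit vector normal to $T_yM$. We have $|v|\le s\le2$, and $b\gtrsim s^2$ by Assumption 3. For a function $H(y,t)$, the chain rule gives
$$
\nabla_iH=\frac{\nabla_yH}{t}+\frac{\partial_tH-v\cdot\nabla_yH/t}{b}\,e,
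\qquad\text{so}\qquad
|\nabla_iH|\lesssim\frac{|\nabla_yH|}{ts}+\frac{|\partial_tH|}{s^2}.\tag{11}
$$

Every $H\in C_c^\infty(\Sigma_i)$ has an extension $\widetilde H\in C_c^\infty(\mathbb R^d\setminus Z_i)$ with $\nabla\widetilde H=\nabla_iH$ on $\Sigma_i$. To obtain it, make $H$ constant along the normal fibers of a tubular neighborhood disjoint from $Z_i$. Then multiply by a cutoff that is compactly supported in this neighborhood and equals one near the support of $H$.

**Step 2: Construction of the discriminator.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[3/4,\infty)$. Choose a smooth $\theta:[0,\infty)\to[0,a]$ that equals $a$ on $[0,a]$, vanishes on $[3a,\infty)$, and satisfies $|\theta'|\le1$. Define
$$
G_i(y,t):=\theta(ts)\chi(t),\qquad g_i(z):=a\chi(|z-x_i|/\rho).
$$
On $\Sigma_i$ we have $|z-x_i|=ts$. The function $G_i$ is the profile we want on the cone, and the bump $g_i$ attaches it to the apex. For small $\rho'>0$, put
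$$
\eta_i(y):=1-\chi\Big(\frac{s}{4\rho}\Big),\qquad
\zeta_i(y):=\prod_{j\ne i}\Big(1-\chi\Big(\frac{|y-x_j|}{\rho'}\Big)\Big),\qquad
H_i:=(G_i-g_i)\eta_i\zeta_i .
$$

The function $H_i$ has compact support in $O$, for three reasons:

- The factor $\eta_i\zeta_i$ vanishes when $y$ is near any sample.
- For $t\le\rho/4$, we have $G_i=g_i=a$.
- For $t\ge3/4$ and $\eta_i\ne0$, we have $ts>\rho$, so $G_i=g_i=0$.

We may therefore define
$$
f:=\sum_{i=1}^n(g_i+\widetilde H_i)\in C^\infty(\mathbb R^d).
$$
The bumps $g_i$ have disjoint supports, and each $\widetilde H_i$ vanishes on $M$. Hence
$$
\mu_n(f)-\mu(f)\ge a-Can\rho^k.\tag{12}
$$

**Step 3: The penalty.** For $j\ne i$, the function $\widetilde H_j$ vanishes near $\Sigma_i$. The vector $\nabla g_i$ is parallel to $z-x_i$, so it is tangent to $\Sigma_i$. With $F_i:=g_i+(G_i-g_i)\eta_i$, we thus have on $\Sigma_i$
$$
\nabla f=\nabla_iF_i-\nabla_i\big[(G_i-g_i)\eta_i(1-\zeta_i)\big]+\sum_{j\ne i}\nabla g_j.\tag{13}
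$$
We estimate the three terms in turn.

Where $s\ge4\rho$, we have $F_i=G_i$. The factor $\theta(|z-x_i|)$ is 1-Lipschitz, and $\theta(ts)\chi'(t)$ vanishes unless $s\le6a$. By (11),
$$
(|\nabla_iF_i|-1)_+\lesssim as^{-2}\mathbf 1\{s\le6a\}.
$$
Where $s\le4\rho$, we have $F_i=g_i$ unless $s\ge2\rho$ and $t\ge1/8$. In that remaining region $G_i=a\chi(t)$, so (11) gives $|\nabla_iG_i|\lesssim a\rho^{-2}$ and $|\nabla_i\eta_i|\lesssim\rho^{-2}$. Since $|\nabla g_i|\lesssim a/\rho$, we conclude that $|\nabla_iF_i|\lesssim a\rho^{-2}$ throughout $\{s\le4\rho\}$. This set has mass $\lesssim\rho^k$. Using $s^{-4}\lesssim\int_s^{2s}r^{-5}dr$ and $\mu(B(x_i,r))\lesssim r^k$, we obtain
$$
\int(|\nabla_iF_i|-1)_+^2\,d\sigma_i\lesssim a^2\rho^{k-4}+a^2\int_\rho^{12a}r^{k-5}\,dr.\tag{14}
$$

On the support of the second term in (13), we have $t\ge\rho/4$ and $s\ge2\rho$. Keep all parameters except $\rho'$ fixed. By (11), this term is $O(1/\rho')$, and it is supported on a set of $\sigma_i$-measure $O((\rho')^k)$. For $k\ge3$, its $L^2(\sigma_i)$ norm therefore tends to zero as $\rho'\to0$.

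For the third term, suppose $z_i(y,t)\in B(x_j,\rho)$ with $j\ne i$. Then $2t\ge\tau-\rho$, so $t\ge\tau/4$. For each such $t$, the point $y$ is confined to a ball of radius $4\rho/\tau$. Since the bumps have disjoint supports,
$$
\int\Big|\sum_{j\ne i}\nabla g_j\Big|^2d\sigma_i\lesssim na^2\rho^{-2}(\rho/\tau)^k.\tag{15}
$$

For $k\ge3$, combine (12)–(15), average over $i$, and let $\rho'\to0$. Lemma 8 then gives the claim.

For $k\le2$, take instead $f=\sum_ig_i$, which also satisfies (12). Its one-sided penalty is $\lesssim a^2\rho^{-2}\le a^2\rho^{k-4}$, so the claim holds in this case too. ∎

## References

M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

G. Biau, M. Sangnier and U. Tanielian. Some theoretical insights into Wasserstein GANs. *Journal of Machine Learning Research*, 22, 2021.

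G. Bouchitté, G. Buttazzo and P. Seppecher. Energies with respect to a measure and applications to low dimensional structures. *Calculus of Variations and Partial Differential Equations*, 5, 1997.

J. Calder and D. Slepčev. Properly-weighted graph Laplacian for semi-supervised learning. *Applied Mathematics and Optimization*, 82, 2020.

M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. *Colloquium Mathematicum*, 60/61, 1990.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, 183, 2022.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40, 1969.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin and A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

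J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang and Y. Yang. An error analysis of generative adversarial networks for learning distributions. *Journal of Machine Learning Research*, 23, 2022.

T. Liang. How well generative adversarial networks learn distributions. *Journal of Machine Learning Research*, 22, 2021.

S. Liu, O. Bousquet and K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.

A. Mallasto, G. Montúfar and A. Gerolin. How well do WGANs estimate the Wasserstein metric? arXiv:1910.03875, 2019.

T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022.

B. Nadler, N. Srebro and X. Zhou. Statistical analysis of semi-supervised learning: the limit of infinite unlabelled data. *NeurIPS*, 2009.

H. Petzka, A. Fischer and D. Lukovnikov. On the regularization of Wasserstein GANs. *ICLR*, 2018.

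N. Schreuder, V.-E. Brunel and A. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021.

J. Stanczuk, C. Etmann, L. M. Kreusser and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Annals of Statistics*, 52, 2024.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.
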